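\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{End-to-end Delay Distribution in Large Buffer-Limited MANETs: I.I.D. versus Random Walk Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the end-to-end (E2E) delay in two-hop relay mobile ad hoc networks (MANETs) where each of $n$ nodes has a shared relay buffer of $B$ packets. The available formula for the mean delay, due to Liu, Sheng, Xu, Li and Jiang, treats different buffers as independent and is stated for every mobility model with uniform stationary locations. We analyze the coupled network itself. For two mobility models we determine the limiting distribution and the mean of the delay, as $n\to\infty$ at fixed node density with the load bounded away from zero and from capacity. Under i.i.d.\ mobility with $B=o(n^{1/3})$, the delay is an exponential source time followed, with an explicit probability, by an independent exponential relay time. The earlier formula is then asymptotically correct, although it is not exact. Under symmetric finite-range random walks on a torus, with local scheduling and fixed $B$, that formula fails. The relays carry a vanishing share of the traffic, the capacity is asymptotically that of direct transmission, and the delay is asymptotically exponential with an explicit mean of order $n\log n$ rather than $n$.
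\end{abstract}

\section{Introduction}

In a mobile ad hoc network (MANET), nodes can carry packets for one another, and two-hop relay (2HR) routing turns their motion into throughput \cite{GT}. The price is a long end-to-end (E2E) delay. Applications with deadlines depend on the distribution of this delay as well as on its mean.

For unlimited relay buffers, Neely and Modiano \cite{NM} found the exact mean delay under i.i.d.\ mobility. El Gamal \emph{et al.} \cite{EMPS} showed that 2HR delay has order $n\log n$ under random walk mobility, and Lin \emph{et al.} \cite{LSMS} found the corresponding logarithm for Brownian mobility. Al Hanbali \emph{et al.} \cite{AH} showed that relay throughput without a buffer limit depends on mobility only through the stationary distribution of locations.

For limited buffers, Herdtner and Chong \cite{HC} bounded the order of the throughput, and Subramanian and Fekri \cite{SF} studied throughput by collapsing Markov chains. The closest work is that of Liu \emph{et al.} \cite{Liu}. Building on the capacity formula of \cite{LiuCap}, their Theorem~1 expresses the mean E2E delay through a fixed point. This result was later extended to limited source buffers \cite{LiuGen}.

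These delay formulas are presented as exact for all mobility models with uniform stationary locations. Their derivations, however, assume that each attempted transmission finds the relay full independently and with a fixed probability, and that successive meetings are independent. In the network itself all queues are coupled through blocking, and two random walkers that have just met tend to meet again. The formulas also give no information about the delay distribution.

In this paper we keep the network and the routing scheme of \cite{Liu} and make no independence approximation. Our contributions are as follows.

\begin{itemize}
\item Under i.i.d.\ mobility, we obtain the limiting delay distribution and a closed form for the asymptotic mean (Theorem~\ref{th:iid}). This holds as $n\to\infty$ at fixed density, for $B=o(n^{1/3})$ and loads bounded away from $0$ and $1$. We also prove the capacity formula of \cite{LiuCap} for the coupled network under i.i.d.\ mobility, for all $n$ and $B$ (Lemma~\ref{le:cap}).

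\item Under symmetric finite-range random walks with local scheduling, fixed density and fixed $B$, we determine the asymptotic capacity. At any fixed fraction of it we obtain the limiting delay distribution and the asymptotic mean (Theorem~\ref{th:rw}). The capacity is smaller than that stated in \cite{Liu,LiuCap,LiuGen} by a constant factor, and the mean delay is larger by a factor of order $\log n$.

\item It follows that Theorem~1 of \cite{Liu} is not correct as stated. It is asymptotically correct in the first setting above and has the wrong order in the second. It is inexact already for three nodes with i.i.d.\ mobility (Corollary~\ref{co:compare}).
\end{itemize}

Section~\ref{se:pre} gives the model. Section~\ref{se:relay} analyzes the relay buffers, and Section~\ref{se:delay} derives the delay results. Section~\ref{se:case} contains case studies, and Section~\ref{se:con} concludes. Longer proofs of lemmas are in the appendices.

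\section{Preliminaries}\label{se:pre}

This section recalls the network of \cite{Liu}, specifies the two mobility models and fixes notation.

\subsection{Basic Assumptions and Buffer Constraint}

Time is slotted and there are $n\ge3$ nodes. Flow $i$ goes from node $i$ to node $\varphi(i)$, where $\varphi$ is any derangement. At the end of each slot, each source independently generates a packet with probability $\lambda\in(0,1)$.

Put $N=n-2$, and write $r\sim i$ if $r\notin\{i,\varphi(i)\}$. Every node $r$ has an unlimited source queue and one relay queue for each of the $N$ flows $i$ with $r\sim i$. Its relay queues hold at most $B\ge1$ packets in total. All queues are first-in-first-out.

\subsection{Handshake-based 2HR Scheme}

In each slot the MAC protocol activates a set of links with disjoint endpoints, without regard to the queues. There are three kinds of link.
\begin{itemize}
\item The S-D link of flow $i$ delivers a packet from source $i$, if there is one.
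\item The S-R link $(i,r)$, $r\sim i$, moves a packet from source $i$ to $r$, if there is one and the relay buffer of $r$ is not full. We call such a move an \emph{admission}.
\item The R-D link $(r,i)$, $r\sim i$, delivers a packet of flow $i$ from $r$, if there is one.
\end{itemize}
Each S-D link is active with probability $a>0$, and each other link with probability $b/N>0$. In the notation of \cite{Liu}, $a=p_{sd}$ and $b=p_{sr}=p_{rd}$.

The main example is local scheduling (LS-MAC) on $M=m^2$ cells. In each cell with at least two nodes, a uniformly chosen node transmits. It uses its S-D link if its destination is in the cell. Otherwise it picks a uniform receiver in the cell, and a fair coin decides between S-R and R-D. If $n/M\to d\in(0,\infty)$, then $a=\Theta(1/n)$ and $b=\Theta(1)$.

\subsection{Mobility Models}

For i.i.d.\ mobility we allow any MAC protocol with the following properties, which are checked in Section~\ref{se:case}.
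\begin{itemize}
\item[(I.1)] The sets of active links in different slots are i.i.d.
\item[(I.2)] For a constant $K$, we have $1/K\le na\le K$ and $b\ge1/K$, and any two distinct links are active together with probability at most $K/n^2$.
\end{itemize}
For random walk mobility we assume the following.
\begin{itemize}
\item[(RW)] The cells form the torus $\mathbb{Z}_m^2$, $n/M\to d\in(0,\infty)$, and LS-MAC is used. The nodes perform independent random walks with a fixed step law $q$ on $\mathbb{Z}^2$. This law is symmetric, $q(0)>0$, and its support is finite and generates $\mathbb{Z}^2$.
\end{itemize}
With $\Sigma$ the covariance matrix of $q$, set
\begin{equation}
\tau=\frac{M\log n}{4\pi\sqrt{\det\Sigma}} .
\end{equation}

\subsection{Definitions}

At the start of a slot, $Q_i$ is the length of source queue $i$, and $X_{ri}$ is the number of packets of flow $i$ at relay $r$. Sums over $i$ or $r$ are restricted to $r\sim i$. Define
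\begin{align*}
L_r&=\textstyle\sum_i X_{ri}, & H_r&=B-L_r,\\
s_i&=\one\{Q_i>0\}, & h_r&=\one\{H_r>0\},\\
V_r&=\textstyle\sum_i (X_{ri}-1)^+, & \beta_i&=\tfrac bN\textstyle\sum_r h_r .
\end{align*}
Relay $r$ has $L_r-V_r$ nonempty queues. A bar denotes the average over the $n$ nodes.

\textbf{Stability}: The queues, together with the positions under (RW), form a Markov chain. The network is stable if this chain has a stationary distribution. That distribution is unique, since a fixed state with empty queues can be reached from every state. Unconditional expectations refer to it. We write $Q$ for the queue length of a uniformly chosen source, and $\ell=\E\{Q\}$.

\textbf{Relay Throughput}: $F$ is the mean number of admissions per node per slot. In a stable network, $\lambda\le a+F$.

\textbf{Delay}: For a typical packet of a uniformly chosen flow, $W$ is the number of slots spent at the source and $T$ is the E2E delay. Little's law gives
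\begin{equation}\label{eq:little}
\lambda\E\{W\}=\ell,\qquad \lambda\E\{T-W\}=\E\{\bar L\}.
\end{equation}

\textbf{The Formula of \cite{Liu}}: The capacity and mean delay stated there are
\begin{align}
\mu&=a+\frac{bB}{N+B},\\
T_0&=\frac{1-\lambda}{\mu_s-\lambda}+\frac1{\mu_s}\sum_{k<B}(N+k)\pi_k .\label{eq:T0}
\end{align}
Here $\pi_k\propto\binom{N-1+k}{k}\rho_s^k$ is a distribution on $\{0,\dots,B\}$, with $\mu_s=a+b(1-\pi_B)$ and $\rho_s=\lambda/\mu_s$.

\textbf{Drift}: $\Delta f$ is the one-slot increment of a function of the state, and $\G f$ is its conditional mean. We use two standard facts. First, $\E\{\G f\}=0$ whenever $\Delta f$ is integrable. Second, if $f,u,v\ge0$ and $\G f\le v-u$, then $\E\{u\}\le\E\{v\}$ \cite[Theorem~14.3.7]{MT}. The positive constants $c,C$ do not depend on $n$, and depend on $B$ only where $B$ is fixed.

\section{Relay Buffer Analysis}\label{se:relay}

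We begin with exact drift identities for i.i.d.\ mobility. We use them to bound the number of packets that share a relay queue. We then bound the relay throughput under random walks.

\subsection{Drift Identities}

Put
\[
\Phi_r=\sum_i\binom{X_{ri}+1}{2},\qquad \Xi_r=\sum_i\binom{X_{ri}}2,
\]
and $\zeta_i=(N+B)^{-1}\sum_r\Phi_r$.

\begin{lemma}\label{le:drift}
Under (I.1),
\begin{align}
\G\Xi_r&=\frac bN\Big(h_r\sum_i s_iX_{ri}-V_r\Big),\label{eq:Xi}\\
\G\zeta_i&\le\beta_i-\frac{bB}{N+B}.\label{eq:zeta}
\end{align}
Equality holds in \eqref{eq:zeta} when no source queue is empty.
\end{lemma}

\begin{IEEEproof}
An admission to queue $X_{ri}$ adds $X_{ri}$ to $\Xi_r$, and an active R-D link subtracts $(X_{ri}-1)^+$. This gives \eqref{eq:Xi}. In the same way,
\[
\frac Nb\G\Phi_r=h_r\sum_i s_i(X_{ri}+1)-L_r\le h_r(L_r+N)-L_r .
\]
The right side is $N$ if $h_r=1$ and $-B$ if $h_r=0$, so it equals $(N+B)h_r-B$. Summing over $r\sim i$ gives \eqref{eq:zeta}.
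\end{IEEEproof}

Thus adding the bounded quantity $\zeta_i$ to $Q_i$ cancels the random service rate $\beta_i$. Correcting a drift by a solution of Poisson's equation is a standard device \cite{MT}. Here the solution is explicit, and empty sources only help the inequality.

\subsection{Occupancy under I.I.D. Mobility}

Under (I.1), flow balance in a stable network reads
\begin{equation}\label{eq:flow}
\lambda=a\E\{\bar s\}+\frac bN\E\{\bar L-\bar V\}.
\end{equation}
The next lemma controls the last term.

\begin{lemma}\label{le:V}
Assume (I.1), (I.2) and $\lambda\ge c/n$, and let the network be stable with $\ell<\infty$. For large $n$,
\begin{align}
\E\{Q_i\beta_i\}&\le\lambda(\E\{Q_i\}+1),\label{eq:Qbeta}\\
\E\{\bar V\}&\le C\sqrt\lambda\,(B+\ell).\label{eq:V}
\end{align}
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:V}.
\end{IEEEproof}

\subsection{Relay Throughput under Random Walks}

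A typical packet occupies a relay for about $\tau$ slots, but one admitted close to its destination can leave much sooner. We must rule out that the relays sustain their throughput on such packets.

\begin{lemma}\label{le:F}
Assume (RW), and let the network be stable.
\begin{itemize}
\item[(a)] For every $B$ and $\lambda$, $F\le CB/(n\log(B+1))$.
\item[(b)] If $B$ is fixed and $\lambda\ge c/n$, then $F=o(1/n)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:F}.
\end{IEEEproof}

\section{Delay Analysis}\label{se:delay}

We first identify the stable rates and the distribution of a source queue, and then pass from queue lengths to delays.

\begin{lemma}\label{le:cap}
Assume (I.1). For every $n$ and $B$, the network is stable with $\ell<\infty$ if $\lambda<\mu$, and unstable if $\lambda>\mu$.
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:cap}.
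\end{IEEEproof}

\subsection{Source Queue}

\begin{lemma}\label{le:Qiid}
Assume (I.1) and (I.2), and let $n\to\infty$ with $\lambda/\mu$ in a compact subset of $(0,1)$.
\begin{itemize}
\item[(a)] If $B\to\infty$ and $B=o(n^{1/3})$, then $\ell=o(B)$.
\item[(b)] Let $B$ be fixed and $(na,b,n\lambda)\to(a_0,b_0,\lambda_0)$. Put $\rho_0=(\lambda_0-b_0B)^+/a_0$. Then $\PP\{Q\ge k\}\to\rho_0^k$ for all $k\ge1$, and $\ell\to\rho_0/(1-\rho_0)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:Qiid}.
\end{IEEEproof}

\begin{lemma}\label{le:Qrw}
Assume (RW), let $B$ be fixed, and let $\lambda/a\to w\in(0,1)$. The network is stable for large $n$. Moreover, $Q/(a\tau)$ converges in distribution to an exponential variable of mean $w/(1-w)$, and the means converge.
\end{lemma}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:Qrw}.
\end{IEEEproof}

To pass to delays we use the distributional form of Little's law \cite{HN}, keeping track of the route. Let $Q'$ be the number of packets behind a typical packet at the start of its last slot at the source.

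\begin{lemma}\label{le:behind}
In either model, given $W$ and whether the packet is delivered directly, $Q'$ is binomial with parameters $W-1$ and $\lambda$. The laws of $Q'$ and $Q$ differ by $O(\lambda)$ in total variation. Under (I.1),
\[
\PP\{Q'=k,\ \text{direct}\}=\frac a\lambda\PP\{Q=k+1\}.
\]
\end{lemma}

\begin{IEEEproof}
While the packet is at its source, later arrivals to that source affect no transmission in the network. They are therefore independent of $W$ and of the route, which proves the first claim.

Let $r_k$ be the probability that a slot starts with $Q=k$ and has a departure from that source. Then $\sum_kr_k=\lambda$ and $\PP\{Q'=k\}=r_{k+1}/\lambda$. Balancing the crossings between $k$ and $k+1$ gives
\[
(1-\lambda)r_{k+1}=\lambda(\PP\{Q=k\}-r_k),
\]
which proves the second claim. Under (I.1), direct departures contribute $a\PP\{Q=k+1\}$ to $r_{k+1}$.
\end{IEEEproof}

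\subsection{End-to-end Delay}

\begin{theorem}\label{th:iid}
(\textbf{Main result, i.i.d.\ mobility}) Assume (I.1) and (I.2). Let $n\to\infty$ with $B=o(n^{1/3})$ and $\lambda/\mu$ in a compact subset of $(0,1)$. Define
\[
\rho=\Big(1-\frac{\mu-\lambda}{a}\Big)^+,\qquad
T^*=\frac{\rho\,\mathcal{E}_1}{\lambda(1-\rho)}+\chi\,\frac Nb\,\mathcal{E}_2 .
\]
Here $\mathcal{E}_1,\mathcal{E}_2$ are exponential of mean one, $\chi$ is Bernoulli of mean $1-a\rho/\lambda$, and the three are independent. Then
\begin{equation}
\sup_t\big|\PP\{T\le t\}-\PP\{T^*\le t\}\big|\to0,
\end{equation}
and $\E\{T\}/\E\{T^*\}\to1$. Explicitly, $\E\{T^*\}=N/b$ if $\lambda\le\mu-a$, and otherwise
\begin{equation}
\E\{T^*\}=\frac1\lambda\Big(\frac{NB}{N+B}+\frac a{\mu-\lambda}-1\Big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
It suffices to argue along subsequences on which case (a) or case (b) of Lemma~\ref{le:Qiid} applies. In both cases $\lambda=\Theta(B/n)$ and $\ell=O(B)$, so \eqref{eq:V} gives $\E\{\bar V\}=o(B)$.

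By \eqref{eq:Xi}, admissions to an already nonempty relay queue occur at rate at most $(b/N)\E\{\bar V\}=o(\lambda)$ per node. Any other admitted packet leaves at the next activation of its R-D link. By (I.1), this takes a geometric time of mean $N/b$, independent of the past. This gives the term $(N/b)\mathcal{E}_2$.

In case (a), $\rho=0$ for large $n$. In case (b), $\rho\to\rho_0$. If $\rho\to0$, then $\E\{W\}=\ell/\lambda=o(n)$, and the direct fraction $a\E\{\bar s\}/\lambda$ tends to zero, as required.

Suppose that $\rho_0>0$. Lemmas~\ref{le:Qiid} and~\ref{le:behind} give, for $0<z<1$,
\begin{align*}
\E\{(1-\lambda+\lambda z)^{W-1}\}&\to\frac{1-\rho_0}{1-\rho_0z},\\
\E\{(1-\lambda+\lambda z)^{W-1};\text{direct}\}&\to\frac{a_0\rho_0}{\lambda_0}\,\frac{1-\rho_0}{1-\rho_0z}.
\end{align*}
The variables $W/n$ are tight, and these limits give the Laplace transforms of any limit point at $\lambda_0(1-z)$. Hence $W/n$ converges to an exponential variable of mean $\rho_0/(\lambda_0(1-\rho_0))$. In the limit it is independent of the route, which is direct with probability $a_0\rho_0/\lambda_0$.

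Thus $T/n$ and $T^*/n$ have the same subsequential limits. These are continuous, so the distribution functions converge uniformly. Finally, \eqref{eq:little} and \eqref{eq:flow} give
\[
\lambda\E\{T\}=\ell+\frac Nb\big(\lambda-a\E\{\bar s\}\big)+\E\{\bar V\},
\]
and Lemma~\ref{le:Qiid} yields the mean.
\end{IEEEproof}

\begin{theorem}\label{th:rw}
(\textbf{Main result, random walk mobility}) Assume (RW), and let $q_t$ be the $t$-step law on the torus.
\begin{itemize}
\item[(a)] For every $B$ and $\lambda$ for which the network is stable,
\begin{equation}\label{eq:lower}
\E\{T\}\ge\sum_{t\ge0}\big(Mq_{2t}(0)-1\big)=(1+o(1))\tau .
\end{equation}
\item[(b)] Let $B$ be fixed and $\lambda/a\to w$. If $w>1$, the network is unstable for large $n$. If $0<w<1$, it is stable for large $n$, and for every $x\ge0$,
\begin{equation}
\PP\{T>x\tau\}\to e^{-(1-w)x},\qquad \frac{\E\{T\}}{\tau}\to\frac1{1-w}.
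\end{equation}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) A transmission does not change the cell of a packet, and its holder then takes a fresh step with law $q$. So the displacement between a packet and its destination is a random walk with step law $q_2$, started uniformly. Delivery requires this walk to hit $0$. The mean hitting time and its asymptotics follow from \eqref{eq:hit} and \eqref{eq:green} in Appendix~\ref{ap:F}.

(b) By Lemma~\ref{le:F}(b), stability implies $\lambda\le a+o(1/n)$. This excludes $w>1$.

Let $0<w<1$ and $g=a\tau$, so that $g\to\infty$. Lemma~\ref{le:Qrw} gives stability and $\E\{W\}=\ell/\lambda\sim\tau/(1-w)$. By Lemma~\ref{le:behind},
\[
\E\{(Q'-\lambda(W-1))^2\}\le\ell=o(g^2).
\]
Hence $\lambda W/g$ has the same limit law as $Q/g$. Since $\lambda\tau/g\to w$, the limit of $W/\tau$ is exponential of mean $1/(1-w)$. Finally, $T\ge W$ and $\E\{T-W\}\le B/\lambda=o(\tau)$.
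\end{IEEEproof}

We can now compare the network with the formulas of \cite{Liu}.

\begin{corollary}\label{co:compare}
\begin{itemize}
\item[(a)] Under the assumptions of Theorem~\ref{th:iid}, $\E\{T\}/T_0\to1$.
\item[(b)] Under those of Theorem~\ref{th:rw}(b) with $0<w<1$, $\E\{T\}/T_0=\Theta(\log n)$.
\item[(c)] Under (RW) with $B=o(n\log n)$, stability implies $\lambda\le a+o(\mu-a)$.
\item[(d)] For LS-MAC with i.i.d.\ mobility, $n=3$, $B=1$ and $m\ge2$, we have $\E\{T\}<T_0$ for all small $\lambda$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
The proof is in Appendix~\ref{ap:compare}.
\end{IEEEproof}

\section{Case Studies}\label{se:case}

We apply the theorems to the scenarios considered in \cite{Liu,LiuGen}, with $n/M\to d$ throughout.

\subsection{LS-MAC with I.I.D. Mobility}

Property (I.1) is immediate. Two distinct links can be active together only if they have four distinct endpoints and each pair shares a cell. This has probability $M^{-2}$. The number of other nodes in a cell is asymptotically Poisson of mean $d$, which gives
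\[
na\to\frac{d-1+e^{-d}}{d},\qquad b\to\frac{1-(1+d)e^{-d}}{2d}.
\]
So (I.2) holds. For $d=2$ and $B=5$, the capacity is asymptotically about $1.31/n$. Below about $0.74/n$ the limiting delay is exponential with mean about $6.73n$. Above that rate the source term in $T^*$ appears.

\subsection{EC-MAC with I.I.D. Mobility}

In the equivalence-class protocol of \cite{Liu}, a transmitter covers $(2\nu-1)^2$ cells, and lattices of cells with spacing $\varepsilon>2\nu-1$ are activated in turn. Let $\nu$ and $\varepsilon$ be fixed, and let the area be a torus with $\varepsilon$ dividing $m$. Translation invariance gives (I.1). Two links are active together with probability at most $(2\nu-1)^4/M^2$, while $a=\Theta(1/n)$ and $b=\Theta(1)$. Hence Theorem~\ref{th:iid} applies.

\subsection{LS-MAC with Random Walk Mobility}

Let each step be uniform on the current cell and its eight neighbors. Then $\Sigma=\frac23I$ and $\tau=3M\log n/(8\pi)$. For $d=2$ and $B=5$, the asymptotic capacity is about $0.57/n$, so $\mu$ overstates it by a factor of about $2.3$.

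This effect grows only logarithmically. For $n=32$ and $m=4$ we have $\tau\approx7$ and $N/b\approx200$, and for this walk $\tau$ overtakes $N/b$ only when $\log n$ exceeds $100$. Theorem~\ref{th:rw} therefore does not conflict with the simulations in \cite{Liu}.

For slow nodes the discrepancy appears at any size. The sum in \eqref{eq:lower} equals $\sum_{k\ne0}(1-\hat q(k)^2)^{-1}$, where $\hat q$ is the Fourier transform on the torus. If $q(0)=1-\epsilon$, it is at least $(M-1)/(4\epsilon)$, whereas $T_0$ does not depend on $\epsilon$.

\section{Conclusion}\label{se:con}

We have determined the limiting E2E delay distribution of the coupled buffer-limited 2HR network under i.i.d.\ mobility with $B=o(n^{1/3})$, and under random walk mobility with fixed $B$. With LS-MAC the two models share the same $p_{sd}$, $p_{sr}$ and $p_{rd}$, yet they have different capacities and delays of different orders. No formula in $n$, $B$, $\lambda$ and these three probabilities can cover both.

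The limit laws come without convergence rates. They do not cover loads tending to zero or to capacity, larger buffers, or other mobility models. A natural next case is random walk mobility with $B$ of order $\log n$, where we expect the relays to contribute again.

\appendices

\section{Proof of Lemma~\ref{le:V}}\label{ap:V}

We have $\G Q_i=\lambda-s_i(a+\beta_i)$ and $\E\{(\Delta Q_i)^2\}\le2\lambda$. So $\E\{\G Q_i^2\}=0$ gives \eqref{eq:Qbeta}.

Let $Y_i=\sum_rX_{ri}$. A departure from source $i$ lowers $Q_iY_i$ by $Y_i$, and an admission of flow $i$ raises it by at most $Q_i$. An arrival adds the new value of $Y_i$, of which it is independent. Relay deliveries only lower the product. Hence
\[
\E\{s_i\beta_iY_i\}\le\lambda\E\{Y_i\}+\E\{Q_i\beta_i\}.
\]
The average of the right side over $i$ is at most $\lambda(B+\ell+1)$.

By \eqref{eq:Xi}, $\E\{\bar V\}$ is the mean of $n^{-1}\sum_{r,i}h_rs_iX_{ri}$. If $\bar h<\sqrt\lambda$, this sum is at most $B\sqrt\lambda$. Otherwise, for large $n$,
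\[
\beta_i\ge b(n\bar h-2)/N\ge b\sqrt\lambda/2,
\]
and the sum is at most $2(b\sqrt\lambda)^{-1}n^{-1}\sum_is_i\beta_iY_i$. Adding the two bounds gives \eqref{eq:V}.

\section{Proof of Lemma~\ref{le:F}}\label{ap:F}

\subsection{Random Walk Estimates}

Put $\epsilon_t=e^{-ct/M}/(1+t)$. Fourier inversion on the torus and the local central limit theorem \cite[Ch.~2]{LL} give
\begin{equation}\label{eq:heat}
|q_t(x)-1/M|\le C\epsilon_t,\qquad q_{2t}(0)\ge c/(1+t).
\end{equation}
They also give $q_{2t}(0)\sim(4\pi t\sqrt{\det\Sigma})^{-1}$ when $t\to\infty$ and $t=o(M)$. Consequently, for fixed $\gamma\ge0$,
\begin{equation}\label{eq:green}
\sum_{t\ge0}e^{-\gamma t/\tau}\big(q_{2t}(0)-1/M\big)\sim\tau/M,
\end{equation}
because the terms with $t>M/\log M$ contribute $O(\log\log M)$.

By the fundamental matrix formula \cite[Ch.~2]{AF}, two nodes at displacement $x$ have mean meeting time
\begin{equation}\label{eq:hit}
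M\sum_{t\ge0}\big(q_{2t}(0)-q_{2t}(x)\big).
\end{equation}
All terms are nonnegative by the Cauchy--Schwarz inequality, and $q_{2t}(x)=0$ for $t<c|x|$. Hence \eqref{eq:hit} is at least $cM\log R$ if $|x|>R\ge2$. Distances are taken in the maximum norm on the torus.

Next, condition on the paths of one or two nodes. Let $O_t$ count the remaining nodes in the cell of the first at time $t$. Its law does not depend on these paths or on $t$. For $f$ with values in $[0,1]$,
\begin{equation}\label{eq:cov}
|\mathrm{Cov}(f(O_u),f(O_v))|\le C\epsilon_{|u-v|}.
\end{equation}
Indeed, by \eqref{eq:heat}, the two presence indicators of one remaining node are within $C\epsilon_{|u-v|}/M$ in total variation of an independent pair with the same marginals. There are $O(M)$ such nodes, and they are independent.

\subsection{Part (a)}

Write $F=F_{\le R}+F_{>R}$ according to the distance between the packet and its destination at admission. Little's law for the relay buffers and \eqref{eq:hit} give
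\begin{equation}\label{eq:far}
F_{>R}\le\frac{CB}{n\log R}\qquad(R\ge2).
\end{equation}
For $r\sim j$, let $\mathcal{N}_j$ be the event that $j$ is in the cell of $r$ and $\varphi(j)$ is within distance $R$ of it. Its probability is at most $(2R+1)^2/M^2$, so $F_{\le R}\le CR^2/n$. Take $R=(B+7)^{1/3}$.

\subsection{Part (b)}

Now $B$ is fixed and $F=O(1/n)$. Let $r$ be a uniformly chosen relay, $t_1=\lceil n^{3/4}\rceil$ and $t_2=\lceil n^{7/8}\rceil$.

\emph{Step 1: the relay is full with probability tending to one.} Let $\mathcal{O}$ be the event that exactly one other node is in the cell of $r$. Its probability tends to $de^{-d}$. By \eqref{eq:cov}, the number of its occurrences in $t_1$ slots has variance $O(t_1\log n)$. This number therefore exceeds $ct_1$ with probability $1-o(1)$.

The relay admits a packet during these slots with probability at most $Ft_1=o(1)$. Without an admission, a nonfull relay stays nonfull. By stationarity,
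\[
\PP\{h_r=1,\ \mathcal{O}\}\ge c\,\PP\{h_r=1\}-o(1).
\]
On $\mathcal{O}$, call the other node $j$. The probability that $\varphi(j)$ is within distance $\sqrt m$ of $r$ is at most $1/M+Cnm/M^2=o(1)$. Outside this event, the S-R link $(j,r)$ is active with probability $1/4$. With probability $\lambda$, source $j$ generated a packet at the end of the preceding slot, independently of the present positions and relay contents. Thus
\[
F_{>\sqrt m}\ge\frac\lambda4\big(c\,\PP\{h_r=1\}-o(1)\big).
\]
Since $\lambda\ge c/n$, \eqref{eq:far} implies $\PP\{h_r=1\}\to0$.

\emph{Step 2: a condition that keeps the relay full.} Let $\mathcal{D}$ be the set of destinations of the packets held by $r$ at time $-t_1$. Let $\mathcal{A}$ be the event that $r$ is nonfull at that time, or meets a node of $\mathcal{D}$ during $[-t_1,0)$. Outside $\mathcal{A}$, the relay is full at time $0$.

Except with probability $Ft_2$, all packets held at time $-t_1$ were already held $t_2$ slots earlier. Condition on that earlier time. By \eqref{eq:heat}, $r$ meets one of the at most $B$ destinations then known during $[-t_1,0)$ with probability at most $CBt_1/t_2$. With Step~1, this gives $\PP\{\mathcal{A}\}\to0$.

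\emph{Step 3: admissions near the destination are rare.} Fix $R$, and let $\xi_v(t)$ be the position of node $v$. Given the history at time $-t_1$ and the path of $r$, the probability of $\mathcal{N}_j$ at time $0$ is
\begin{align*}
\psi_j={}&q_{t_1}\big(\xi_r(0)-\xi_j(-t_1)\big)\\
&\times\sum_{|y|\le R}q_{t_1}\big(\xi_r(0)+y-\xi_{\varphi(j)}(-t_1)\big)\le C_R/t_1^2 .
\end{align*}
If $j,\varphi(j)\notin\mathcal{D}$, this probability is unchanged by conditioning also on the paths of the nodes in $\mathcal{D}$. That conditioning determines $\mathcal{A}$. At most $2B$ flows have an endpoint in $\mathcal{D}$, so
\[
F_{\le R}\le\E\Big\{\one_{\mathcal{A}}\sum_j\psi_j\Big\}+\frac{2BC_R}{t_1^2}.
\]
Given $r$ and $\xi_r(0)$, the other positions at time $-t_1$ are independent and uniform. So $\psi_j$ has mean at most $C_R/n^2$, and it is correlated with at most two other terms. Therefore
\[
\E\Big\{\Big(\sum_j\psi_j\Big)^2\Big\}\le C_R\big(n^{-2}+nt_1^{-4}\big)\le C_Rn^{-2}.
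\]
The Cauchy--Schwarz inequality gives $nF_{\le R}\to0$. By \eqref{eq:far}, $\limsup nF\le CB/\log R$. Let $R\to\infty$.

\section{Proof of Lemma~\ref{le:cap}}\label{ap:cap}

Let $Z_i=Q_i+\zeta_i$. For fixed $n$ and $B$, both $\zeta_i$ and $\Delta Z_i$ are bounded. By \eqref{eq:zeta}, $\G Z_i\le\lambda-\mu$ whenever $Q_i>0$. If $\lambda<\mu$, then
\[
\G\sum_iZ_i^2\le-2(\mu-\lambda)\sum_iQ_i+C_{n,B}.
\]
Foster's criterion gives stability, and the same inequality gives $\ell<\infty$.

Let $\lambda>\mu$. Until some source empties, each $Z_i(t)-(\lambda-\mu)t$ is a martingale with bounded increments. Suppose all source queues start long enough. By Azuma's inequality and a union bound over $i$ and $t$, with positive probability none ever empties. Such a state can be reached from the empty state, since every source may receive a packet in every slot while being served with probability at most $a+b<1$. So the empty state is transient. As it is reachable from every state, there is no stationary distribution.

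\section{Proof of Lemma~\ref{le:Qiid}}\label{ap:Qiid}

\subsection{Part (a)}

Here $\lambda=\Theta(B/n)$. Put $Z=\bar Q-\bar H$. Since $a=o(B/n)$ and $\lambda\le(1-c)\mu$,
\begin{align*}
\G Z&=\lambda-a\bar s-\frac bN(B-\bar H-\bar V)\\
&\le-\frac{cB}n+\frac bN(\bar H+\bar V).
\end{align*}
The increment $n\Delta Z$ is the number of arrivals minus the number of packets reaching their destinations. At most $n+nB$ links can deliver a packet, so by (I.2) its conditional second moment is $O(B^2)$. The drift of $(Z^+)^2$ now gives
\begin{equation}\label{eq:Zplus}
\E\{Z^+\}\le\frac CB\E\{\bar Q(\bar H+\bar V)\}+C\lambda .
\end{equation}

From $\bar h\le\beta_i/b+2/n$ and \eqref{eq:Qbeta},
\begin{equation}\label{eq:QH}
\E\{\bar Q\bar H\}\le B\,\E\{\bar Q\bar h\}\le CB\lambda(\ell+1).
\end{equation}
By \eqref{eq:Xi}, $\G\bar\Xi\le(b/N)(B\bar h-\bar V)$. Also, $\bar Q$ grows only through arrivals, which are independent of the new value of $\bar\Xi$. So the drift of $\bar Q\bar\Xi$ gives
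\[
\E\{\bar Q\bar V\}\le B\,\E\{\bar Q\bar h\}+\frac{N\lambda}b\E\{\bar\Xi\}.
\]
Insert these bounds in \eqref{eq:Zplus}, and use $\bar\Xi\le B\bar V$ and \eqref{eq:V}. Since $B\sqrt\lambda\to0$,
\[
\E\{Z^+\}\le C\lambda(\ell+1)+CB\sqrt\lambda\,(B+\ell)=o(B+\ell).
\]
Finally, $\bar Q=Z^++\min(\bar Q,\bar H)\le Z^++(\bar Q\bar H)^{1/2}$. With \eqref{eq:QH}, this gives $\ell=o(B+\ell)$, and hence $\ell=o(B)$.

\subsection{Part (b)}

The load assumption means that $0<\lambda_0<a_0+b_0B$.

\emph{Step 1: exponential moments.} Choose $\theta\in(0,1)$ with $\lambda_0<a_0+\theta b_0B$, and put $Z=Q_i+\theta\zeta_i$. By \eqref{eq:zeta},
\[
\G Z\le-c(1/n+\beta_i)\quad\text{when }Q_i>0.
\]
Each $\Phi_r$ changes by at most $B$, and it changes with probability at most $bh_r+bB/N$. Thus $|\Delta Z|\le B+1$, and the conditional mean of $|\Delta Z|$ is at most $C(1/n+\beta_i)$. For a small fixed $\gamma>0$, it follows that $\G e^{\gamma Z}\le-(c/n)e^{\gamma Z}$ when $Q_i>0$.

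When $Q_i=0$, $Z$ is bounded. It increases only by an arrival, or by at most $B/N$ for each admission in the network. The mean number of admissions per slot is at most $n\lambda$, so these increases have mean $O(1/n)$. Hence $\E\{e^{\gamma Q_i}\}\le C$. In particular, $Q$ is uniformly integrable, and $\E\{\bar V\}\to0$ by \eqref{eq:V}.

Let $x_k$ be the fraction of sources with at least $k$ packets, so that $x_0=1$ and $x_1=\bar s$. Pass to a subsequence on which $(x_k)_{k\ge0}$ converges in distribution, and write $\E_\infty$ for expectation under the limit. Let $\sigma$ be the essential supremum of $x_1$ under the limit. Fix $y>\sigma$ such that
\[
\alpha:=a_0+b_0B/y>\lambda_0 .
\]

\emph{Step 2: averaging the free buffer space.} The free space changes much faster than the $x_k$, as in large loss networks \cite{HK}. We need only a one-sided estimate. Let $f\in[0,1]$ be a fixed polynomial in finitely many $x_k$. Let $R$ be a large integer, and put $\omega=\min(n\bar h,R^2)$. We claim that
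\begin{equation}\label{eq:avg}
bB\,\E\{f\}\le\Big(y+\frac{B^2}R\Big)\E\{fb\omega\}+\frac CR+o(1).
\end{equation}

Put $\Psi=\min(n\bar H,2R)$. Let $D$ and $U$ be the numbers of relay deliveries and admissions in the slot. Then
\[
\Delta\Psi\ge\one\{n\bar H\le R\}\min(D,R)-\min(U,2R).
\]
Each source queue changes with probability at most $2\lambda$, so $\E\{|\Delta f|\}=O(1/n)$. Since $\E\{\Delta(f\Psi)\}=0$, we get $\E\{f\Delta\Psi\}=O(R/n)$.

Given the state, $D$ has mean $(bn/N)(B-\bar H-\bar V)$. Its second moment is bounded by (I.2), so truncation at $R$ lowers this mean by at most $C/R$. The conditional mean of $U$ is at most $(bn/N)x_1n\bar h$. Outside an event of probability $o(1)$ we have $nx_1/N\le y$. There the conditional mean of $\min(U,2R)$ is at most $\min(byn\bar h,2R)\le by\omega$, for large $R$. Together these facts give
\[
bB\,\E\{f;\,n\bar H\le R\}\le y\,\E\{fb\omega\}+C/R+o(1).
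\]
If $n\bar H>R$, then $\omega\ge R/B$, so $bB\le(B^2/R)b\omega$. This proves \eqref{eq:avg}.

\emph{Step 3: inequalities for products.} Fix $k_1,\dots,k_p\ge1$, and put $P_j=\prod_{l\ne j}x_{k_l}$. Select $\omega$ nonfull relays as a function of the state. Let $u_k^+$ be the fraction of sources that have length $k-1$ and an arrival. Let $u_k^-$ be the fraction that have length $k$, no arrival, and either an active S-D link or an active S-R link to a selected relay.

The next value of $x_k$ is at most $x_k+u_k^+-u_k^-$. Uniformly in the state, the conditional means of $nu_k^+$ and $nu_k^-$ are
\begin{gather*}
\lambda_0(x_{k-1}-x_k)+o(1),\\
(a_0+b\omega)(x_k-x_{k+1})+o(1).
\end{gather*}
Here we used that each selected relay is unavailable to only two flows. By (I.2), the second moments of $u_k^\pm$ are $O_R(n^{-2})$.

Expand $n\E\{\Delta\prod_jx_{k_j}\}=0$ to first order, and apply \eqref{eq:avg} with $f=P_j(x_{k_j}-x_{k_j+1})$. Letting $n\to\infty$ and then $R\to\infty$ gives
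\begin{align}
&\lambda_0\sum_j\E_\infty\{P_j(x_{k_j-1}-x_{k_j})\}\nonumber\\
&\qquad\ge\alpha\sum_j\E_\infty\{P_j(x_{k_j}-x_{k_j+1})\}.\label{eq:prod}
\end{align}

\emph{Step 4: a maximum principle.} For $\mathbf{k}\in\mathbb{Z}_{\ge0}^p$, put
\[
\Gamma(\mathbf{k})=\E_\infty\Big\{\prod_jx_{k_j}\Big\}-(\lambda_0/\alpha)^{k_1+\dots+k_p}.
\]
The geometric term satisfies \eqref{eq:prod} with equality. Hence, for $\mathbf{k}\ne0$,
\[
\sum_{j:k_j\ge1}\big[\lambda_0\Gamma(\mathbf{k}-e_j)+\alpha\Gamma(\mathbf{k}+e_j)-(\lambda_0+\alpha)\Gamma(\mathbf{k})\big]\ge0,
\]
where $e_j$ is the $j$th unit vector. Also $\Gamma(0)=0$, and $\Gamma$ vanishes at infinity by Step~1. If $\Gamma$ had a positive maximum, a maximizer of least coordinate sum would violate this inequality. So $\Gamma\le0$.

In particular, $\E_\infty\{x_1^p\}\le(\lambda_0/\alpha)^p$ for every $p$, which gives $\sigma\le\lambda_0/\alpha$. If $\sigma>0$, letting $y\downarrow\sigma$ yields $a_0\sigma+b_0B\le\lambda_0$. In every case $\sigma\le\rho_0$. On the other hand, \eqref{eq:flow} gives $\E_\infty\{x_1\}\ge\rho_0$. Therefore $x_1=\rho_0$ almost surely in the limit.

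This settles the case $\rho_0=0$. If $\rho_0>0$, then $\alpha\to\lambda_0/\rho_0$ as $y\downarrow\rho_0$, and \eqref{eq:prod} with $p=1$ becomes
\[
\rho_0\E_\infty\{x_{k-1}-x_k\}\ge\E_\infty\{x_k-x_{k+1}\}.
\]
Both sides sum to $\rho_0$ over $k\ge1$, so all these inequalities are equalities. Thus $\E_\infty\{x_k\}=\rho_0^k$ on every such subsequence. The means converge by Step~1.

\section{Proof of Lemma~\ref{le:Qrw}}\label{ap:Qrw}

Put $G=\tau/M$ and $g=a\tau$. Both have order $\log n$. For one flow and $t$ consecutive slots, let $A_t$ count arrivals, $D_t$ active S-D links, and $\Lambda_t$ slots in which source and destination share a cell. We omit integer parts.

\emph{Step 1: the direct service process.} Let the positions be stationary. Let $S$ be a compound Poisson process of rate one with exponential jumps of mean one. We claim that
\begin{equation}\label{eq:CP}
(D_{t\tau}/g)_{t\ge0}\Rightarrow(S(t))_{t\ge0}
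\end{equation}
in finite-dimensional distributions. This combines two classical phenomena, exponential meeting times on the torus \cite{Cox} and exponential local times in the plane \cite{ET}. We give a direct derivation.

The meetings form a delayed renewal process. For $\gamma>0$, \eqref{eq:green} gives
\[
\mathcal{U}:=\sum_te^{-\gamma t/\tau}q_{2t}(0)=G\big(1+1/\gamma+o(1)\big).
\]
The Laplace transform of the first meeting time at $\gamma/\tau$ is
\[
(M\mathcal{U})^{-1}\sum_te^{-\gamma t/\tau}\to\frac1{1+\gamma}.
\]
That of a sum of $vG$ return times is
\[
(1-1/\mathcal{U})^{vG}\to e^{-v\gamma/(1+\gamma)}.
\]
So the time of meeting number $vG$, divided by $\tau$, converges jointly in $v$ to a standard exponential variable plus an independent copy of $S(v)$. The inverse of this limit alternates independent standard exponential waits and jumps. Hence $\Lambda_{t\tau}/G\Rightarrow S(t)$ jointly in $t$.

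At a meeting in slot $u$, the source wins the channel with probability $1/(2+O_u)$, whose mean is $aM$. Conditioning on the two paths and using \eqref{eq:cov},
\[
\E\{(D_t-aM\Lambda_t)^2\}\le\frac{Ct}M\sum_{k\ge0}q_{2k}(0)\epsilon_k\le\frac{Ct}M .
\]
For $t=O(\tau)$ this is $o(g^2)$. As $g=aMG$, \eqref{eq:CP} follows.

\emph{Step 2: stability and exponential moments.} By \eqref{eq:heat}, there is a constant $k_0$ such that after $k_0\tau$ slots, from any start, the joint law of all positions is within $1/n$ of uniform in total variation. So for $k>k_0$, uniformly in the initial state,
\[
\E\{e^{\gamma(A_{k\tau}-D_{k\tau})/g}\}\le\exp\Big(\gamma wk-\frac{(k-k_0)\gamma}{1+\gamma}\Big)+o(1).
\]
Choose $\gamma>0$ with $w<1/(1+\gamma)$, and then $k$ so large that the exponential is less than one. According to whether the queue ever empties,
\[
Q_i(k\tau)\le\max\{Q_i(0)+A_{k\tau}-D_{k\tau},\ A_{k\tau}\}.
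\]
The conditional mean of $e^{\gamma Q_i(k\tau)/g}$ is therefore at most $(1-c)e^{\gamma Q_i(0)/g}+C$. Foster's criterion for the sum over $i$ gives stability. The same inequality gives $\E\{e^{\gamma Q_i/g}\}\le C$.

\emph{Step 3: the limit law.} As in Loynes' construction \cite{Loynes}, count $A_t$ and $D_t$ backward from time $0$ in steady state, for a uniformly chosen flow. The walks are reversible, so \eqref{eq:CP} still holds.

Fix $k$, and put $Y_k=\max_{0\le t\le k\tau}(A_t-D_t)$. Let $I$ count the packets of this flow admitted to relays in the last $k\tau$ slots. Counting arrivals and departures gives $Q(0)\ge Y_k-I$. Considering the last slot that starts with an empty queue gives
\[
Q(0)\le\max\{Y_k+1,\ Q(-k\tau)+A_{k\tau}-D_{k\tau}\}.
\]
By Lemma~\ref{le:F}(b), $\E\{I\}=k\tau F=o(g)$. The probability that the second entry of the maximum is positive vanishes as $n\to\infty$ and then $k\to\infty$. This follows from Step~2 and $S(k)/k\to1>w$.

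We have $A_{t\tau}/g\to wt$. Since $A$ and $D$ are monotone, the maximum $Y_k$ can be approximated on a finite grid. So \eqref{eq:CP} gives $Y_k/g\Rightarrow\sup_{t\le k}(wt-S(t))$. Consequently
\[
Q/g\Rightarrow\sup_{t\ge0}\,(wt-S(t)).
\]
The process $wt-S(t)$ has no upward jumps and tends to $-\infty$. Moreover, $e^{\gamma_0(wt-S(t))}$ is a martingale for $\gamma_0=(1-w)/w$. By optional stopping, the supremum is exponential of mean $w/(1-w)$. The means converge by Step~2.

\section{Proof of Corollary~\ref{co:compare}}\label{ap:compare}

The distribution in \eqref{eq:T0} satisfies $\rho_s(N+k)\pi_k=(k+1)\pi_{k+1}$. With $L_0=\sum_kk\pi_k$, this gives
\begin{align}
\lambda T_0&=\frac{\rho_s(1-\lambda)}{1-\rho_s}+L_0,\label{eq:T0b}\\
\lambda&=a\rho_s+b\sum_{k=1}^B\frac{k\pi_k}{N-1+k}.\label{eq:fp}
\end{align}

\emph{Parts (a) and (b).} Since $B=o(n)$, \eqref{eq:fp} reads
\[
\lambda=a\rho_s+(1+o(1))bL_0/N.
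\]
If $\rho_s$ stays away from zero along a subsequence, then $\pi_k/\pi_{k+1}\le B/(N\rho_s)\to0$, so $L_0=B-o(1)$. For fixed $B$, this shows that $\rho_s-\rho\to0$. For $B\to\infty$, it would force $\lambda/\mu\to1$, so there $\rho_s\to0$.

In both cases \eqref{eq:T0b} gives $T_0\sim\E\{T^*\}=\Theta(n)$. This calculation does not involve mobility. Now apply Theorems~\ref{th:iid} and~\ref{th:rw}.

\emph{Part (c).} We may assume $\lambda\ge a$, and we have $\lambda-a\le F$. Along a subsequence with constant $B$, use Lemma~\ref{le:F}(b). Along one with $B\to\infty$, Lemma~\ref{le:F}(a) gives
\[
\frac F{\mu-a}\le\frac{C(N+B)}{n\log(B+1)}\to0 .
\]

\emph{Part (d).} Each flow has its own relay, and its three links exclude one another. So its pair $(Q,X)$ is a Markov chain. Write $P_{jk}$ for its stationary probabilities, $p=a+b$ and $u=\lambda/p$.

The count $Q+X$ rises only by arrivals. When it is positive, it falls within two slots with probability bounded below. Hence $\PP\{Q+X\ge k\}\le C(C\lambda)^k$ for small $\lambda$. The balance equations give $P_{10},P_{01}=u+O(\lambda^2)$. Up to $O(\lambda^3)$, they then give
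\begin{align*}
pP_{20}&=\lambda(1-p)P_{10},\\
pP_{11}&=\lambda(1-b)P_{01}+\lambda bP_{10}+bP_{20}.
\end{align*}
Flow balance gives $\lambda=p\,\PP\{Q>0\}-b\,\PP\{Q>0,X=1\}$ and $\E\{X\}=\PP\{Q>0,X=0\}$. Therefore
\[
\lambda\E\{T\}=2u+\frac{b-a}p\Big(1+\frac{b(1-p)}p\Big)u^2+(1-p)u^2+O(\lambda^3).
\]
In \eqref{eq:T0b} and \eqref{eq:fp} we have $\pi_1=\rho_s/(1+\rho_s)$ and $\rho_s=u+(b/p)u^2+O(\lambda^3)$. So
\[
\lambda T_0=2u+\frac{b-a}pu^2+(1-p)u^2+O(\lambda^3).
\]
Subtracting,
\[
\E\{T\}-T_0=-\frac{b(a-b)(1-p)}{p^4}\lambda+O(\lambda^2).
\]
For LS-MAC with three nodes, $a=(3M-1)/(6M^2)$ and $b=(M-1)/(4M^2)$. Thus $a>b>0$ and $p<1$, which proves the claim.

\end{document}
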